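# Guided Sub-Cauchy Sampling: Uniform Ergodicity under a Moment Condition

Claude

*Autonomous unpublished manuscript*

## Summary

The Sub-Cauchy Projection Sampler of Grazzi et al. (2026) is uniformly ergodic exactly when the target is bounded by a multiple of the Cauchy density. Later work allows any pointwise bound of order $\|y\|^{-d-\beta}$. Such bounds often fail when the tail mass lies along ridges. We modify the projection in a thin rim next to the dark side, where it is built from evaluations of the target. The resulting sampler is reversible for every positive continuous target and uses fewer than two evaluations per iteration on average. It is uniformly ergodic under any of the earlier bounds, and for proper posteriors of the standard regression models. It is also uniformly ergodic for every density that has a finite moment of some positive order and is comparable to a closed-form function with polynomially bounded slope. For semi-algebraic densities no tail condition is needed. In contrast, no proposal chosen independently of the target gives even geometric ergodicity on this class.

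## 1. Introduction

### 1.1. Sampling heavy-tailed distributions with ridges

A projection sampler maps $\mathbb R^d$ to a bounded set and runs a Metropolis algorithm there. It converges uniformly in its starting point when the transformed density is bounded. For the Sub-Cauchy Projection Sampler (SCS), Grazzi et al. (2026, Theorem 1) prove that this condition is necessary and sufficient. It amounts to

$$\sup_y \pi(y)(1+\|y\|)^{d+\beta}<\infty \tag{1}$$

with $\beta=1$. Brešar & Mijatović (2026, Theorem 3.1) construct, for each $\beta>0$, a sampler that is uniformly ergodic under (1).

Condition (1) is much stronger than the existence of a moment. A product of Student $t$ densities with $\nu$ degrees of freedom decays like $\|y\|^{-\nu-1}$ along each axis, so it violates (1) for every $\beta>0$ once $d\ge\nu+1$. In regression models such ridges may be oblique, and in nonlinear models they may be curved. We ask whether one sampler, which sees the target only through its values, can be uniformly ergodic in all these cases.

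### 1.2. Overview of the contributions

We keep the random walk of SCS, and we keep its projection outside a thin rim along the boundary of the bright side. A point of the rim is sent into the tails by a randomized search that evaluates the target. Long searches are rare, so their mean cost is bounded. We call the algorithm *guided SCS*.

A set or function is *definable* if it can be described by a first-order formula built from real constants, $+$, $\times$, $\exp$ and $<$. It is *semi-algebraic* if $\exp$ is not needed. Every finite expression in polynomials, quotients, real powers, exponentials, logarithms and maxima is definable.

**Definition 1.** A density $\pi$ is *tame* if $\pi\asymp f$ for a definable function $f$ whose Lipschitz constant on $\{\|y\|\le r\}$ grows at most polynomially in $r$.

Here $\pi\asymp f$ means that $\pi/f$ is bounded above and away from zero. The ratio is otherwise arbitrary, so tame densities do not form a parametric class.

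Theorem 1 shows that guided SCS is uniformly ergodic for every tame target with a finite moment of some positive order. The same algorithm covers (1) for all $\beta>0$, and the regression posteriors of Definition 2 below. It is not told $f$, $\beta$ or which case applies. Theorem 2 shows that the proposal must depend on the target, and that tameness cannot be dropped.

These results are qualitative. In the general tame case we count only evaluations of $\pi$. For regression and semi-algebraic targets we also bound the mean number of arithmetic operations.

### 1.3. Illustration on two ridged distributions

The first logistic regression in Grazzi et al. (2026, §4.2) has $d=20$, independent $t_2$ priors, and data separated by the first covariate. The likelihood tends to one along the first axis, so $\pi(re_1)\asymp r^{-3}$. Thus (1) fails, and by their Theorem 1 SCS is not uniformly ergodic for this posterior. Guided SCS is.

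That ridge lies on a coordinate axis and is easy to find. For a harder example, let $p_1$ be the standard Cauchy density, let $\phi$ be a polynomial, and put

$$\pi_\phi(y)=p_1(y_1)\,p_1\{y_2-\phi(y_1)\}\prod_{i\ge3}p_1(y_i). \tag{2}$$

The part of the ridge with $y_1>r$ has mass of order $1/r$. A reversible uniformly ergodic chain must reach it from the bulk, in a fixed number of steps, with probability of that order. A proposal that ignores $\phi$ is too unlikely to hit it. However, once the ridge has been located up to radius $r$, few possibilities remain for its position up to radius $2r$. It can therefore be followed outwards at a cost much smaller than $r$. We prove that this holds for every tame density.

### 1.4. Related work

Yang et al. (2024) proved uniform ergodicity of the stereographic sampler under (1) with $\beta=d$. The closest results to ours are the two theorems quoted in §1.1. Milinanni et al. (2026) give warm-start mixing bounds for SCS on $\kappa$-concave targets, and Waagepetersen et al. (2026) study its tuning. For geometric ergodicity with heavy tails, see Johnson & Geyer (2012), Kamatani (2017), Livingstone (2021) and Ostmeyer (2024).

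We borrow several ideas. The link between bounded weights and uniform ergodicity is that of Mengersen & Tweedie (1996). Building an envelope from evaluations is the idea behind adaptive rejection sampling (Gilks & Wild, 1992). Our schedule of searches follows Levin (1973). The digit search is a growth scheme of the type of Rosenbluth & Rosenbluth (1955), and the model search uses minimum-distance selection as in Yatracos (1985). Lemma 1 is an elementary substitute for volume asymptotics such as those of Comte et al. (2000).

### 1.5. Outline and notation

Section 2 defines the sampler and states the main results. Section 3 describes the searches, and §4 lists limitations and open problems. Proofs are in the Appendix.

**Notation.** The target $\pi$ is positive, continuous and integrable on $\mathbb R^d$. The algorithm does not need it to be normalized. The shells are $A_1=\{\|y\|\le2\}$ and $A_n=\{2^{n-1}<\|y\|\le2^n\}$ for $n\ge2$. We put $g(y)=(1+\|y\|)^{-d-1}$ and write $|S|$ for Lebesgue measure. The positive constants $c,C$ may depend on the target, the dimension and the tuning parameters, and may change between occurrences.

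## 2. Sampling beyond sub-Cauchy distributions

### 2.1. Guided projection

We use the following objects from Grazzi et al. (2026, §2). Fix projection parameters $\theta$ with observer latitude $\ell_o\in[1,2)$, and a step size $h>0$. The bright side is the cap $\mathcal C=\{x:x_{d+1}<\ell_o-1\}$ of the unit sphere in $\mathbb R^{d+1}$, with surface measure $\sigma$. The Sub-Cauchy Projection $\mathrm{SCP}_\theta:\mathcal C\to\mathbb R^d$ is a diffeomorphism, with Jacobian $J_\theta(y)$.

The SCS proposal $Q(x,\cdot)$ draws a standard Gaussian tangent vector $\zeta$ at $x$ and puts $\alpha=\arctan(h\|\zeta\|)$. It returns the first of the points $\cos(k\alpha)x+\sin(k\alpha)\zeta/\|\zeta\|$, $k\ge1$, that lies in $\mathcal C$. The measure $\sigma(dx)Q(x,dx')$ is symmetric (Grazzi et al., 2026, Appendix A.2). The term $k=1$ gives

$$Q(x,dx')\ge c\,\sigma(dx')\quad\text{for }x,x'\in\mathcal C\text{ at angle at most }1. \tag{3}$$

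Fix $\tau\in(0,1/2]$. The *core* $\mathcal K$ is the closed cap of points at angle at least $\tau$ from the dark side, and $K=\mathrm{SCP}_\theta(\mathcal K)$. Split the *rim* $\mathcal C\setminus\mathcal K$ by latitude into bands $\mathcal B_1,\mathcal B_2,\ldots$ with areas $b_n\propto n^{-2}$. Band $\mathcal B_n$ will be projected to $A_n\setminus K$.

A *search* assigns to each target and each $n$ a sub-probability density $q_n$ and a cost $T_n\in[0,\infty]$. Drawing from $q_n$, or computing it at a point of $A_n$, takes exactly $T_n$ evaluations of $\pi$. A draw fails with probability $1-\int q_n$. We use a fixed list of searches numbered $0,1,2,\ldots$. Search 0 has cost zero and density

$$q_n(y)=\prod_{i=1}^d\frac{1\{|y_i|\le2^n\}}{2\log(1+2^n)\,(1+|y_i|)}. \tag{4}$$

The others are the countably many searches of §3, in any order.

*Task* $i\ge1$ runs search $j$, where $2^j$ is the largest power of two dividing $i$, and fails if the search asks for more than $i$ evaluations. Its density $q_{n,i}$ is that of search $j$ if $T_n\le i$, and zero otherwise. Put $\omega_i=i^{-4}/4$. For $y\in A_n\setminus K$, let $i(y)$ be the least $i\le2^n$ such that

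$$b_n\omega_i\,q_{n,i}(y)\ge\pi(y). \tag{5}$$

If there is none, let $i(y)=2^n+1$, a task that runs search 0.

The *guided projection* of $x\in\mathcal K$ is $\mathrm{SCP}_\theta(x)$. For $x\in\mathcal B_n$, choose a task $i\le2^n+1$ with probability $\omega_i$ and draw $y$ from $q_{n,i}$. Return $y$ if $y\in A_n\setminus K$ and $i(y)=i$. In every other case, including when no task is chosen, the projection fails. The role of the Jacobian is played by

$$J_\pi(y)=\begin{cases}J_\theta(y),&y\in K,\\ \{b_n\omega_{i(y)}q_{n,i(y)}(y)\}^{-1},&y\in A_n\setminus K.\end{cases}$$

We write $w=\pi J_\pi$, which is positive and finite.

### 2.2. Guided Sub-Cauchy Projection Sampler

**Algorithm 1** (guided SCS transition). The input is the current state $y$ and the stored number $w(y)$.

1. If $y\in K$, set $x=\mathrm{SCP}_\theta^{-1}(y)$. If $y\in A_n\setminus K$, draw $x$ uniformly from $\mathcal B_n$.
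2. Draw $x^\star\sim Q(x,\cdot)$ and let $y^\star$ be its guided projection. If the projection fails, stay at $y$.
3. Move to $y^\star$ with probability $1\wedge w(y^\star)/w(y)$. Otherwise stay at $y$.

Moves within $K$ are exactly those of SCS.

**Proposition 1.** *For every positive continuous target, the kernel $P$ of Algorithm 1 is $\pi$-reversible. From every state, one transition uses fewer than two evaluations of $\pi$ on average.*

### 2.3. Uniform ergodicity

The chain is uniformly ergodic if $\sup_y\|P^k(y,\cdot)-\pi\|_{\rm TV}\le C\rho^k$ for some $\rho<1$ and all $k$.

**Definition 2.** A density is of *regression type* if $\pi(y)\asymp\prod_if_i\{\lambda_i(y)\}$, a finite product in which each $\lambda_i$ is a real affine function or the Euclidean norm of an affine map. Each $f_i:\mathbb R\to(0,\infty)$ is continuous, and each of its two tails is of one of the following kinds:

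- a *power tail*: $f_i(\pm t)\asymp t^{-a}$ for $t\ge1$, for some real $a$;
- a *rapid tail*: for every $N$, $f_i(\pm st)\le C_Ns^{-N}f_i(\pm t)$ for all $s,t\ge1$.

This covers every proper posterior from logistic, probit, robit or Poisson regression, or from Gaussian or Student regression with known scale. The design is arbitrary, and the priors may be flat, Gaussian, Laplace or Student.

**Theorem 1.** *Let $\pi$ be a positive continuous density on $\mathbb R^d$. For all $\theta$, $h$ and $\tau$ as above, guided SCS is uniformly ergodic if any one of the following holds:*

*(a) $\pi(y)\le C(1+\|y\|)^{-\beta}\prod_{i=1}^d(1+|y_i|)^{-1}$ for some $\beta>0$;*

*(b) $\pi$ is of regression type;*

*(c) $\pi$ is tame and $\int\|y\|^\beta\pi(y)\,dy<\infty$ for some $\beta>0$.*

**Corollary 1** (no tail condition for semi-algebraic targets). *Guided SCS is uniformly ergodic for every positive continuous density comparable to a continuous semi-algebraic function.*

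*Remark 1.* Since $\prod_i(1+|y_i|)\le(1+\|y\|)^d$, condition (1) implies (a). Theorem 1 therefore covers every target in the uniform ergodicity theorems of Grazzi et al. (2026) and Brešar & Mijatović (2026). Case (a) uses only the fixed densities (4). The substance lies in (b) and (c).

*Remark 2.* The number $w(y_0)$ must be computed once for the starting point. This takes one evaluation if $y_0\in K$, and at most $(2^n+2)^2$ if $y_0\in A_n$. Under the hypotheses of Theorem 1 it takes $O(\|y_0\|^\varepsilon)$ evaluations as $\|y_0\|\to\infty$, for every $\varepsilon>0$; see §A.2.

For the next result, an *operation* is an exact arithmetic step or comparison, a floor, an exponential or logarithm, a uniform random draw, or the extraction of a real root of a univariate polynomial.

**Proposition 2.** *There is a version of guided SCS that satisfies Proposition 1 and whose searches use a bounded mean number of operations per transition, uniformly in the state and the target. It is uniformly ergodic in cases (a) and (b) and for the targets of Corollary 1.*

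The densities (2) are covered by Corollary 1, and by (b) when $\phi$ is linear. The next theorem shows that no fixed projection could cover them.

**Theorem 2.** *Let $d\ge2$ and let $Q_0$ be any Markov kernel on $\mathbb R^d$. For each $\phi$, let $P_\phi$ be a $\pi_\phi$-reversible kernel that proposes from $Q_0$ and then accepts or rejects.*

*(i) With $\phi(t)=at$, the kernel $P_\phi$ fails to be uniformly ergodic for almost every $a$.*

*(ii) With $\phi(t)=at^3+bt^4$, it fails to be geometrically ergodic for almost every $(a,b)$.*

*(iii) Consider instead any sampler that sees $\pi$ only through evaluations and is reversible for every positive continuous target. Suppose that, for every $k$ and every ball, the mean number of evaluations needed to run $k$ steps from a point of the ball is bounded uniformly in the point and the target. Then the sampler fails to be uniformly ergodic for some positive Lipschitz target with a finite moment of order $1/2$.*

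## 3. Searching the tails

### 3.1. Digit searches

There is one digit search for each odd $m\ge3$. Let $\mathcal D=\{-(m-1)/2,\ldots,(m-1)/2\}^d$ and

$$Z_m(z)=\sum_{u\in\mathcal D}\pi(mz+u).$$

Given $n$, let $L$ be the least integer with $m^L>2^{n+1}$. Start from $z_0=0$. For $l=1,\ldots,L$, set $z_l=mz_{l-1}+u$, where $u\in\mathcal D$ has probability $\pi(mz_{l-1}+u)/Z_m(z_{l-1})$. Return a uniform point $y$ of the cube $m(z_L+[-1/2,1/2)^d)$.

Every $y\in A_n$ arises from exactly one path $z_0,\ldots,z_L$. Hence

$$q_n(y)=m^{-d}\,\frac{\pi(z_L)}{\pi(0)}\prod_{l=0}^{L-1}\frac{\pi(z_l)}{Z_m(z_l)},\qquad T_n=Lm^d=O(n). \tag{6}$$

**Proposition 3.** *If $\pi$ is of regression type, then for some $m$ and $\gamma>0$ the digit search satisfies $q_n\ge c2^{\gamma n}\pi$ on $A_n$ for all large $n$.*

### 3.2. Model searches

A definable object is *0-definable* if its formula uses only rational constants. A *model* consists of a 0-definable family $(f_\xi)_{\xi\in[0,1]^p}$ of positive continuous functions on $\mathbb R^d$, a box $H\subset[0,1]^p$ with rational corners, and an integer $\kappa\ge1$. There are countably many models, and each gives one search. Put

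$$D_r(\xi,\xi')=\max_{\|y\|\le r}\big|\log_2\{f_\xi(y)/f_{\xi'}(y)\}\big|.$$

Start from $H_1=H$. For $l=1,\ldots,n$, with $r=2^l$, carry out the following steps. All choices follow fixed deterministic rules.

1. Choose a maximal set $N_l\subset H_l$ whose points are at mutual $D_r$-distance greater than $2\kappa$. If it is infinite, the cost is infinite.
2. For each pair in $N_l$, evaluate $\pi$ at a point attaining the maximum that defines $D_r$.
3. Let $\hat\xi_l\in N_l$ minimize the largest value of $|\log_2\{f_\xi/(\pi+g)\}|$ over these points.
4. Put $H_{l+1}=\{\xi\in H:D_r(\xi,\hat\xi_l)\le8\kappa\}$.

The output $q_n$ is the probability density on $A_n$ proportional to $f_{\hat\xi_n}$.

**Proposition 4.** *Let $\pi$ be tame, with a finite moment of order $\beta\in(0,1]$. For every $\eta>0$, some model search satisfies $T_n\le C2^{\eta n}$ and $q_n\ge c2^{\beta n}\pi$ on $A_n$ for all $n$.*

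## 4. Discussion

Letting the projection depend on the target near the dark side replaces the pointwise condition (1) by a moment condition, for all tame densities. We make no claim about practical efficiency, and three questions remain.

1. *Rates.* The constants in Theorem 1 are not explicit and may be very large. A digit search already uses $m^d$ evaluations per digit. We do not know when polynomial dependence on $d$ is possible.
2. *Computation.* For formulas involving $\exp$, we have not shown that the steps of a model search can be computed efficiently. In that generality Theorem 1(c) is a statement about the number of evaluations.
3. *Singular targets.* Definition 1 excludes densities with poles, such as the marginal horseshoe prior, and densities whose slope grows exponentially.

## Appendix

### A.1. Proof of Proposition 1

Let $\Psi(x,dy)$ be the sub-Markov kernel of the guided projection, and let $\Lambda(y,dx)$ be the kernel of step 1 of Algorithm 1. Checking the core and each band separately gives

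$$\sigma(dx)\Psi(x,dy)=J_\pi(y)^{-1}dy\,\Lambda(y,dx).$$

The proposal kernel $R=\Lambda Q\Psi$ therefore satisfies

$$J_\pi(y)^{-1}dy\,R(y,dy')=\iint\sigma(dx)Q(x,dx')\Psi(x,dy)\Psi(x',dy'),$$

which is symmetric in $(y,y')$. Multiplying by $w(y)\wedge w(y')$ gives detailed balance.

One evaluation gives $\pi(y^\star)$. If task $i$ is chosen, the draw uses at most $i$ more. Computing $q_{n,1}(y^\star),\ldots,q_{n,i}(y^\star)$ uses at most $i(i+1)/2$, and decides whether $i(y^\star)=i$. The mean total is at most $1+\sum_i2i^2\omega_i=1+\frac12\sum_ii^{-2}<2$. ∎

### A.2. Proof of Theorem 1

In each case there is $\gamma\in(0,1]$ with the following property. For every $\eta\in(0,\gamma/4)$, some search $j$ satisfies

$$T_n\le C2^{\eta n},\qquad q_n\ge c2^{\gamma n}\pi\ \text{ on }A_n,\qquad\text{for all large }n. \tag{7}$$

In case (a), search 0 gives $q_n\ge cn^{-d}2^{\beta n}\pi$ on $A_n$. Cases (b) and (c) follow from Propositions 3 and 4, since we may assume $\beta\le1$.

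*The weight $w$ is bounded.* Tasks running search $j$ occur at intervals of $2^{j+1}$. For large $n$, one of them satisfies $T_n\le i\le C2^{\eta n}\le2^n$. For this task,

$$b_n\omega_iq_{n,i}\ge cn^{-2}2^{(\gamma-4\eta)n}\pi\ge\pi\quad\text{on }A_n$$

when $n$ is large. Thus $i(y)\le C2^{\eta n}$, and $w\le1$ on $A_n\setminus K$ by (5). As $\eta$ is arbitrary, this also proves the last claim of Remark 2.

On each of the finitely many remaining shells, either $w(y)\le1$ or $i(y)=2^n+1$. In the latter case $J_\pi$ is bounded by (4). On the compact set $K$, the function $w$ is continuous and positive. Hence $W=\sup w<\infty$ and $w_0=\min_Kw>0$.

*Minorization.* Every proposal into $\mathcal K$ is accepted with probability at least $w_0/W$. Every $x\in\mathcal C$ is within angle $1/2$ of $\mathcal K$, so (3) gives $P(y,K)\ge c$ for all $y$.

On $\mathcal K$, the transition density with respect to $\sigma$ is at least $c$ between points at angle at most 1. Since $\mathcal K$ is a compact connected cap, there is $k$ for which the $k$-step density is bounded below on $\mathcal K\times\mathcal K$. Thus $P^{k+1}(y,\cdot)\ge c\nu$ for all $y$, where $\nu$ is the projection of the uniform law on $\mathcal K$. This is Doeblin's condition, and with Proposition 1 it gives uniform ergodicity. ∎

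### A.3. Proof of Proposition 3

*Step 1: dilating one factor.* Fix $b>0$. There is $B\ge1$ such that

$$|\lambda_i\{s(y+u)\}-s\lambda_i(y)|\le Bs\qquad(s\ge2,\ \|u\|\le b)$$

for all $i$ and $y$. If $|\lambda_i(y)|\ge2B$, then $\lambda_i\{s(y+u)\}/\lambda_i(y)\in[s/2,3s/2]$. According to the tail containing $\lambda_i(y)$, we get

$$\frac{f_i[\lambda_i\{s(y+u)\}]}{f_i\{\lambda_i(y)\}}\ \begin{cases}\asymp s^{-a}&\text{in a power tail of exponent }a,\\ \le C_Ns^{-N}&\text{in a rapid tail.}\end{cases} \tag{8}$$

If $|\lambda_i(y)|<2B$, the denominator is bounded below and the numerator grows at most polynomially in $s$. So there is $M\ge0$ such that, in all cases,

$$f_i[\lambda_i\{s(y+u)\}]\le Cs^Mf_i\{\lambda_i(y)\}. \tag{9}$$

*Step 2: $Z_m(z)/\pi(z)\to0$ as $m$ and $\|z\|$ both tend to infinity.* Take any such sequence of pairs $(m,z)$. It suffices to treat a subsequence along which every $\lambda_i(z)$ converges in $[-\infty,\infty]$. Let $I$ be the set of indices with a finite limit.

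Suppose some $\lambda_i(z)$ with $i\notin I$ enters a rapid tail. Apply (8) to that factor, with $N$ large, and (9) to the others. The claim follows because $Z_m(z)$ has only $m^d$ terms.

Otherwise, let $a$ be the sum of the exponents of the tails entered by the indices $i\notin I$, and put $F=\prod_{i\in I}f_i\circ\lambda_i$. Since $F(z)\asymp1$ along the sequence, (8) gives

$$Z_m(z)/\pi(z)\le Cm^{-a}\sum_{u\in\mathcal D}F(mz+u).$$

By (9) with $s=2$, we have $F(y)\le CF(y')$ whenever $\|y'-y/2\|<1/4$. The balls of radius $1/4$ about the points $(mz+u)/2$ are disjoint. So the sum is at most $C\int_{\|y-mz/2\|\le dm}F(y)\,dy$.

Let $V$ be the intersection of the kernels of the linear maps appearing in $\lambda_i$, $i\in I$. The function $F$ is invariant under translation by $V$, and $z$ stays within a bounded distance $C_0$ of $V$. With $C_1=C_0+d$, we obtain

$$Z_m(z)/\pi(z)\le Cm^{-a}\int_{\|y\|\le C_1m}F(y)\,dy. \tag{10}$$

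Take $b=C_0+C_1$ in Step 1. Fix a term $z^*$ of the sequence, with orthogonal projection $v$ on $V$. Choose it so far out that $\|v\|\ge C_1+1$ and that, for every $i\notin I$, the number $\lambda_i(z^*)$ has its limiting sign and modulus at least $2B$.

For $\|y\|\le C_1m$ we have $mv+y=m(z^*+u)$ with $\|u\|\le b$. Hence (8) gives $\pi(mv+y)\ge cm^{-a}F(y)$. Also $\|mv+y\|\ge m$. The right side of (10) is therefore at most $C\int_{\|y\|\ge m}\pi$, which tends to zero.

*Step 3: the bound on $q_n$.* By Step 2 we can fix an odd $m$ and $r_0$ such that $Z_m(z)\le\pi(z)/2$ whenever $\|z\|\ge r_0$.

Let $y\in A_n$ with $n\ge2$, so that $\|y\|\ge m^{L-1}/4$. Each coordinate of $z_l$ is within $1/2$ of that of $y/m^{L+1-l}$. Hence $\|z_l\|\ge m^{l-2}/4-\sqrt d$, and only a bounded number of the $z_l$ have norm less than $r_0$. Their factors in (6) are bounded below, and every other factor is at least 2.

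Finally, (9) gives $\pi(y)\le C\pi(z_L)$. Thus $q_n(y)\ge c2^L\pi(y)$, which is the claim with $\gamma=1/\log_2m$. ∎

### A.4. Definable sets and their volumes

The real exponential field is o-minimal (Wilkie, 1996). We use four consequences (van den Dries, 1998, Chapters 3–5). They also hold within the class of semi-algebraic sets.

- **(O1)** A 0-definable set is a finite union of 0-definable cells. A cell is either open or mapped injectively by a projection that omits one coordinate. The boundary of a definable set has empty interior.
- **(O2)** The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of intervals and points.
- **(O3)** A definable function of $r$ has a limit in $[-\infty,\infty]$ as $r\to\infty$.
- **(O4)** A definable family of sets picks out at most $N^C$ subsets from any $N\ge2$ points.

Volume need not be a definable function of parameters, so we use a substitute. Let $S\subset\mathbb R^k$ be bounded and definable, and let $t\in(0,\infty)^k$. Put $S_k=S$. For $i=k,\ldots,1$, let $S_{i-1}$ be the set of $z\in\mathbb R^{i-1}$ whose fibre $\{s:(z,s)\in S_i\}$ has length in $[t_i,2t_i)$. Here $\mathbb R^0$ is a single point. Define

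$$S[t]=\{y:y_{1:i}\in S_i\text{ for }0\le i\le k\},\qquad v(S)=\sup\{t_1\cdots t_k:S[t]\ne\emptyset\},$$

with $\sup\emptyset=0$.

**Lemma 1.** *In a 0-definable family, $v(S)$ is a 0-definable function of the parameters. If $S$ lies in a coordinate cube of side $s$, then for every $\varepsilon\in(0,1)$,*

$$v(S)\le|S|\le C_{k,\varepsilon}\,s^{k\varepsilon}v(S)^{1-\varepsilon}.$$

*Proof.* By (O2), fibre lengths are 0-definable, which gives the first claim. If $S[t]\neq\emptyset$, Fubini's theorem gives $\prod t_i\le|S[t]|\le2^k\prod t_i$. This proves the lower bound.

Now restrict each $t_i$ to integer powers of two. A point $y\in S$ determines $t_k,t_{k-1},\ldots,t_1$ in turn so that $y\in S[t]$, unless it meets a fibre of length zero. By Fubini's theorem the exceptional points form a null set. So these sets $S[t]$ partition $S$ up to a null set, and the nonempty ones have all $t_i\le s$. Therefore

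$$|S|\le2^kv(S)^{1-\varepsilon}\sum_{t}\prod_it_i^\varepsilon\le C_{k,\varepsilon}\,s^{k\varepsilon}v(S)^{1-\varepsilon}.\qquad∎$$

### A.5. Proof of Proposition 4

*Step 1: a generic parameter.* Let $f$ be as in Definition 1, so that $\pi+g\asymp f+g$. Write $f+g=f_{\xi^*}$ as a member of a 0-definable family, with the number $p$ of real parameters as small as possible. If $p=0$, the search has one candidate and no cost, and only the last paragraph of this proof is needed. Assume $p\ge1$.

The point $\xi^*$ lies in no 0-definable set with empty interior. Otherwise, by (O1), it would be a 0-definable function of $p-1$ of its coordinates, contradicting minimality. Applying this to boundaries gives:

**(G)** Every 0-definable set containing $\xi^*$ contains a neighbourhood of $\xi^*$.

For some integer $L$, the following statement holds at $\xi=\xi^*$. The formula defines a function $f_\xi$ on $\mathbb R^d$, and for all $r\ge2$,

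$$r^{-L}\le f_\xi\le r^L\ \text{ and }\ f_\xi\text{ is }r^L\text{-Lipschitz on }\{\|y\|\le r\}. \tag{11}$$

By (G), it holds on a rational box around $\xi^*$. After a rational affine change of parameters, which preserves (G), we take this box to be $[0,1]^p$.

*Step 2: volume exponents are finite.* Put $U(\xi,r,\kappa)=\{\xi'\in[0,1]^p:D_r(\xi,\xi')\le\kappa\}$. By (O3) and Lemma 1, the following limits exist in $[0,\infty]$ and agree:

$$a(\xi,\kappa)=\lim_{r\to\infty}\frac{-\log v\{U(\xi,r,\kappa)\}}{\log r}=\lim_{r\to\infty}\frac{-\log|U(\xi,r,\kappa)|}{\log r}.$$

Consider the pairs $(y,s)$ in which $y$ belongs to an $r^{-2L}/8$-net of $\{\|y\|\le r\}$ and $s\in[r^{-L},r^L]$ is an integer power of $\sqrt2$. The net can be chosen so that their number is polynomial in $r$. Group the parameters $\xi$ according to which of these pairs satisfy $f_\xi(y)\ge s$. By (O4) there are at most $r^M$ groups, for some integer $M$ and all $r\ge2$. By (11), $\log_2f_\xi$ is $2r^{2L}$-Lipschitz on the ball, so each group has $D_r$-diameter at most 1.

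The groups of volume less than $r^{-M-1}$ have total volume at most $1/r$. The Borel–Cantelli lemma along $r=2^l$ then gives $a(\xi,1)\le M+1$ for almost every $\xi$. Hence the 0-definable set

$$\{\xi:v\{U(\xi,r,1)\}<r^{-M-2}\text{ for all large }r\}$$

is null. By (G) it does not contain $\xi^*$, so $a(\xi^*,1)\le M+2$.

*Step 3: choice of the model.* Fix $\varepsilon>0$. The finite numbers $a(\xi^*,\kappa)$ are nonincreasing in $\kappa$, with limit $a_\infty\ge0$. Choose an integer $\kappa\ge1$ and a rational $a'$ such that

$$\sup_y\big|\log_2\{f_{\xi^*}/(\pi+g)\}\big|\le\kappa,\qquad a(\xi^*,\kappa)<a'<a_\infty+\varepsilon.$$

For some integer $r_0$, we have $v\{U(\xi^*,r,\kappa)\}\ge r^{-a'}$ for all $r\ge r_0$. This is a 0-definable property of $\xi^*$, so by (G) it holds throughout a rational box $H\ni\xi^*$. Since also $a(\xi^*,17\kappa)\ge a_\infty$, for all large $r$ we have

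$$\inf_{\xi\in H}|U(\xi,r,\kappa)|\ge r^{-a_\infty-\varepsilon},\qquad|U(\xi^*,r/2,17\kappa)|\le r^{-a_\infty+\varepsilon}. \tag{12}$$

We run the search of the model given by $(f_\xi)$, $H$ and $\kappa$. Each $N_l$ is finite, by the grouping in Step 2.

*Step 4: accuracy.* Suppose $\xi^*\in H_l$, as is true for $l=1$, and let $r=2^l$. By maximality, some $\xi\in N_l$ has $D_r(\xi,\xi^*)\le2\kappa$. Its discrepancy in step 3 of the search is at most $3\kappa$, and hence so is that of $\hat\xi_l$. If $\xi\ne\hat\xi_l$, the evaluation made for this pair shows that $D_r(\xi,\hat\xi_l)\le6\kappa$. In either case

$$D_r(\hat\xi_l,\xi^*)\le8\kappa, \tag{13}$$

so $\xi^*\in H_{l+1}$. By induction, (13) holds for all $l$.

*Step 5: cost.* For $l\ge2$, inequality (13) at stage $l-1$ gives $N_l\subset U(\xi^*,r/2,16\kappa)$. The sets $U(\xi,r,\kappa)$ with $\xi\in N_l$ are disjoint. Since $D_{r/2}\le D_r$, they all lie in $U(\xi^*,r/2,17\kappa)$. By (12),

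$$\#N_l\le2^{2\varepsilon l}\quad\text{for all large }l. \tag{14}$$

Thus $T_n\le\sum_{l\le n}(\#N_l)^2\le C2^{4\varepsilon n}$, and we take $\varepsilon=\eta/4$.

Finally, $f_{\hat\xi_n}\asymp\pi+g$ on $A_n$ uniformly in $n$, by (13). Markov's inequality gives $\int_{A_n}(\pi+g)\le C2^{-\beta n}$. Therefore $q_n\ge c2^{\beta n}\pi$ on $A_n$. ∎

### A.6. Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Let $\pi\asymp f$, with $f$ positive, continuous and semi-algebraic. By Efroymson's approximation theorem there is a smooth semi-algebraic $\tilde f$ with $|\tilde f-f|<f/2$ (Bochnak et al., 1998, §8.8). Continuous semi-algebraic functions on $\mathbb R^d$, such as $\|\nabla\tilde f\|$, grow at most polynomially. So $\pi$ is tame.

Let $S^{(r)}\subset\mathbb R^{d+1}$ be the region under the graph of $f$ over $\{r/2<\|y\|\le r\}$. Then $v(S^{(r)})\le|S^{(r)}|\to0$. A semi-algebraic function of $r$ that tends to zero is $O(r^{-2\beta})$ for some $\beta>0$. The set $S^{(r)}$ lies in a cube of side polynomial in $r$, so Lemma 1 with small $\varepsilon$ gives $|S^{(r)}|=O(r^{-\beta})$. Hence $\pi$ has a finite moment of order $\beta/2$, and Theorem 1(c) applies. ∎

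*Proof of Proposition 2.* Keep search 0, the digit searches and the searches of semi-algebraic models. Let $T_n$ and the budgets of the tasks count operations as well as evaluations, padding each procedure so that its count depends on neither the point nor the random draws. Search 0 needs a bounded number of operations and is never stopped. The calculation in §A.1 now bounds the mean number of operations. Digit searches still cost $O(n)$, so cases (a) and (b) are unchanged.

Let $\pi$ be as in Corollary 1. The proof in §A.5 applies with "0-definable" read as "semi-algebraic with rational coefficients". Indeed, every set to which (G) was applied is defined from the family by polynomial inequalities and quantifiers.

We use cylindrical algebraic decomposition (Basu et al., 2006, Chapter 11). It eliminates quantifiers, decides emptiness and finds a point of a nonempty set. For fixed degree and number of variables, its operation count is polynomial in the number of polynomials. Checking that a formula gives a model, and eliminating quantifiers from the conditions on $D_r$, therefore has a cost independent of $n$. The set $N_l$ can then be built greedily, and stage $l$ completed, in at most $C(\#N_l)^{k}$ operations, where $k$ depends only on the family. By (14), the $n$ stages cost at most $C2^{\eta n}$ when $\varepsilon$ is small enough.

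It remains to replace the output by a density that is easy to sample and compute. Let $S\subset\mathbb R^{d+1}$ be the region under the graph of $f_{\hat\xi_n}$ over $A_n$. Draw independent integers $k_1,\ldots,k_{d+1}$ with probabilities $\rho(k)\propto\{(|k|+1)(|k|+2)\}^{-1}$, and put $t_i=2^{k_i}$. Fail if $S[t]$ is empty. Otherwise draw $y_1,\ldots,y_d$ in turn, each uniformly from the fibre of $S_i$ over the preceding coordinates.

Outside a null set, a point $y\in A_n$ determines $t$ as in the proof of Lemma 1. Its density is $\prod_i\rho(k_i)$ divided by the product of the $d$ fibre lengths. On the null set, which is recognized by a fibre of length zero, put $q_n=2^nf_{\hat\xi_n}$. Both drawing and computing take a bounded number of operations.

Write $\Pi=t_1\cdots t_{d+1}$. Then $\Pi\le|S|\le C2^{-\beta n}$, where $\beta\le1$ is the order of a finite moment, and every $k_i\le Cn$. So $|k_i|\le C\log(1/\Pi)$ for large $n$. Since $f_{\hat\xi_n}(y)<2t_{d+1}$,

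$$q_n(y)\ge c\,f_{\hat\xi_n}(y)\,\Pi^{-1}\{\log(1/\Pi)\}^{-2d-2}\ge c2^{\beta n/2}\pi(y).$$

Thus (7) holds with $\gamma=\beta/2$, and §A.2 applies. ∎

### A.7. Proof of Theorem 2

Suppose $P$ is $\pi$-reversible and uniformly ergodic. There are $k$ and a centred ball $B$ of integer radius such that $P^k(y,B)\ge1/2$ for all $y$. By reversibility, every Borel set $E$ satisfies

$$\pi(E)\le2\int_B\pi(y)P^k(y,E)\,dy\le C\int_BP^k(y,E)\,dy. \tag{15}$$

*(i)* Let $\nu=\sum_{j\ge0}2^{-j}\mu Q_0^j$, where $\mu$ is the standard Gaussian law. This finite measure does not depend on $a$. Since $P_\phi^k\le(I+Q_0)^k$, uniform ergodicity and (15) would give $\pi_\phi\le C\nu$.

Put $E_r=\{y_1>r,\ |y_2-ay_1|\le1\}$, so that $\pi_\phi(E_r)\ge c/r$ for $r\ge1$. If $a$ is standard Gaussian, then

$$\mathbb E\,\nu(E_r)\le\nu(y_1>r)/r=o(1/r).$$

By Fatou's lemma, $\liminf_r r\,\nu(E_r)=0$ for almost every $a$. For such $a$ the bound $\pi_\phi\le C\nu$ is impossible.

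*(ii)* Let $r\ge1$, $A=\{y_1>r\}$ and $E=A\cap\{|y_2-\phi(y_1)|\le r^{1/2}\}$. The stationary flow into $A$ satisfies

$$\int_{A^c}\pi_\phi(dy)P_\phi(y,A)\le\pi_\phi(A\setminus E)+\pi_\phi(r-1<y_1\le r)+\int_{y_1\le r-1}\pi_\phi(dy)Q_0(y,E).$$

The first two terms are $O(r^{-3/2})$, uniformly in $\phi$.

For the third, let $a,b$ be independent standard Gaussians, $Y\sim\pi_\phi$ and $Y'\sim Q_0(Y,\cdot)$. The pair $(Y,Y')$ depends on $(a,b)$ only through $a+bY_1$. Given $Y$, $Y'$ and $a+bY_1$, the component of $(a,b)$ orthogonal to $(1,Y_1)$ is therefore still standard Gaussian. So $\phi(Y_1')$ is conditionally Gaussian, with standard deviation

$$|Y_1'|^3\,|Y_1'-Y_1|\,(1+Y_1^2)^{-1/2}.$$

This is at least $r^2$ when $Y_1\le r-1$ and $Y_1'>r$. Hence the third term has mean at most $r^{-3/2}$.

Since $\pi_\phi(A)\asymp1/r$, Fatou's lemma shows that the conductance of $P_\phi$ is zero for almost every $(a,b)$. A reversible geometrically ergodic chain has a spectral gap (Roberts & Rosenthal, 1997, Theorem 2.1), and hence positive conductance.

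*(iii)* For large $l$, the shell $A_l$ contains at least $c2^{dl}$ disjoint unit balls. Choose one of them, $E_l$ with centre $z_l$, uniformly and independently for each $l$. Put

$$\pi(y)=g(y)+\sum_l2^{-l}(1-\|y-z_l\|)_+.$$

This unnormalized density is positive and Lipschitz, and has a finite moment of order $1/2$.

Fix $k$ and $B$. Let $\rho_l$ be the probability, given $\pi$, that the chain started uniformly in $B$ is in $E_l$ after $k$ steps. Couple this run with the run on the target whose $l$th bump has been removed. The second run is independent of $E_l$, and the two agree unless it evaluates the target inside $E_l$. Its mean number of evaluations is bounded, so $\mathbb E\rho_l\le C2^{-dl}$.

Since $d\ge2$, almost surely $2^l\rho_l\to0$ for all $k$ and all centred balls $B$ of integer radius. But $\pi(E_l)\ge c2^{-l}$, so (15) fails. ∎
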